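\documentclass[envcountsect]{llncs}
\usepackage{times,amsmath,amssymb,enumerate}
\spnewtheorem*{runningexample}{Running Example}{\itshape}{\rmfamily}
\newcommand{\al}{\mathrm{\Sigma}}
\newcommand{\poss}{\mathrm{\Pi}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\begin{document}

\title{Reactive Control Improvisation by Packing Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reactive control improvisation is the problem of playing a finite-length game so
that, against every adversary, a hard constraint always holds, a soft constraint
holds with a prescribed probability, and no single play is too likely. Fremont
and Seshia characterized when this is possible in terms of the \emph{widths} of
two sets of plays. We give a short proof of their theorem in its full generality.
We choose deterministic winning strategies one after another so that no two share
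a play, and then follow one of them at random. Determinacy of finite games shows
that such choices cannot run out before their number reaches the width, and the
three constraints follow at once. We also give a short separate proof of the
theorem's algorithmic counterpart: improvisers can be synthesized in polynomial
time (or space) whenever intersections of specifications and widths can be so
computed.
\end{abstract}

\section{Introduction}

A reactive system has to behave correctly whatever its environment does. Some
systems, such as fuzz testers and patrolling robots, also have to be hard to
predict. \emph{Reactive control improvisation} (RCI), introduced by Fremont and
Seshia~\cite{rci}, combines these demands over a finite window. The system and an
adversary take turns extending a word. The result must lie in a set $I$, must lie
in a subset $A$ with probability at least $1-\epsilon$, and must not equal any
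given word with probability more than $\rho$.

With no adversary, these demands can be met exactly when $\rho|I|\ge 1$ and
$\rho|A|\ge 1-\epsilon$~\cite{fsttcs,ci}: one gives as much probability as is
allowed to words of $A$, and the rest to other words of $I$. The main theorem
of~\cite{rci} (see also~\cite{thesis}) says that the same criterion holds against
an adversary, once the size of a set is replaced by its \emph{width}. The proof
there is much longer than the non-reactive one. It derives a recursion for
widths, and then defines a random walk with two weights and two counters, which
are split by a partitioning procedure at each of the system's moves. Each of the
three constraints is verified by its own induction. Later work treats
entropy constraints in stochastic games~\cite{erci} and costs and labels in the
non-reactive setting~\cite{lqci}; we know of no other proof of the width theorem.

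In this paper we show that the non-reactive argument works as it stands, provided
\emph{words} are replaced by \emph{deterministic strategies with no play in
common}. All that must be proved is that there are enough such strategies, and
this takes one application of determinacy. The recursion, the counters, the
partitioning procedure and the three inductions are not needed.

Our ingredients are classical. We use determinacy of finite games~\cite{zermelo}
and the conversion of mixed strategies to behavioral ones~\cite{kuhn,stengel}.
The key property, that two opposing deterministic strategies share exactly one
play, is familiar from solution trees in game search~\cite{pijls} and from the
theory of read-once functions~\cite{gurvich,klnsw}. Our packing lemma is a game
form of the known fact that maximum flows in series-parallel networks can be
found greedily~\cite{bbt,hoffman}: plays are edges, the system's turns are
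parallel compositions, and the adversary's are series compositions. The greedy
assignment of probabilities follows~\cite{ci,lqci}. What we add is the
observation that these ideas reduce the reactive theorem to the non-reactive
argument. We prove every fact that we use.

Specifically, this paper contributes:
\begin{itemize}
\item A proof of the realizability theorem of~\cite{rci}, with its optimal error
probability, by packing disjoint strategies (Sec.~\ref{sec:existence});
\item A proof of the generic improvisation scheme of~\cite{rci}, by an
improviser that keeps track of a single number (Sec.~\ref{sec:generic}).
\end{itemize}
The first does not depend on the second. We conclude in
Sec.~\ref{sec:conclusion}.

\section{Background}

\subsection{Notation}

Fix a finite nonempty alphabet $\al$ and a length $n\in\mathbb{N}$. The empty
word is $\lambda$, and $u$ always ranges over $\al$. A \emph{specification}
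$\mathcal{X}$ is a finite description, such as an automaton or a formula, of a
language $L(\mathcal{X})\subseteq\al^*$.

\subsection{Synthesis Games}

A \emph{history} is a word of length at most $n$, and a \emph{play} is a word of
length $n$. At a history $h$ with $|h|<n$, it is \emph{our turn} if $|h|$ is even
and \emph{the adversary's turn} otherwise. A \emph{strategy} $\sigma$ gives a
probability distribution $\sigma(h,\cdot)$ on $\al$ for each such $h$. If we use
$\sigma$ and the adversary uses $\tau$, then a play $\pi$ has probability
\[
P_{\sigma,\tau}(\pi)=r_\sigma(\pi)\,q_\tau(\pi),
\]
where $r_\sigma(h)$ is the product of the probabilities that $\sigma$ gives to
our moves along $h$, and $q_\tau(h)$ is the same product for $\tau$ and the
adversary's moves. We write $\poss_{\sigma,\tau}$ for the set of plays of
positive probability.

A strategy is \emph{pure} if all its probabilities are $0$ or $1$. For pure
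strategies $s$ (ours) and $t$ (the adversary's), let
$[s]=\{\pi : r_s(\pi)=1\}$ and $[t]=\{\pi : q_t(\pi)=1\}$ be the sets of plays
they allow. Together $s$ and $t$ dictate every move, so
\begin{equation}\label{eq:one}
\bigl|[s]\cap[t]\bigr|=1 .
\end{equation}
We say that $s$ \emph{wins} $X\subseteq\al^n$ if $[s]\subseteq X$, and that $s$
and $s'$ are \emph{disjoint} if $[s]\cap[s']=\emptyset$. We recall two textbook
facts with their proofs.

\begin{lemma}[Determinacy~\cite{zermelo}]\label{lem:det}
For every $Y\subseteq\al^n$, either we have a pure strategy winning $Y$, or the
adversary has a pure strategy $t$ with $[t]\cap Y=\emptyset$.
\end{lemma}
\begin{proof}
Call a play good if it is in $Y$. Call a shorter history $h$ good if it is our
turn and some $hu$ is good, or it is the adversary's turn and every $hu$ is good.
If $\lambda$ is good, we can keep the history good to the end. Otherwise the
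adversary can keep it from ever becoming good. \qed
\end{proof}

A \emph{plan} is a nonnegative function $\mu$ on histories with $\mu(\lambda)=1$,
with $\mu(h)=\sum_u\mu(hu)$ on our turns, and with $\mu(hu)=\mu(h)$ on the
adversary's turns.

\begin{lemma}[Mixing~\cite{kuhn,stengel}]\label{lem:mix}
Every plan $\mu$ equals $r_\sigma$, where $\sigma(h,u)=\mu(hu)/\mu(h)$ on our
turns with $\mu(h)>0$, and $\sigma(h,\cdot)$ is uniform elsewhere. Consequently,
for pure strategies $s_1,\dots,s_N$ and rational $p_1,\dots,p_N\ge0$ with sum
$1$, there is a strategy $\sigma$ with rational probabilities such that
$P_{\sigma,\tau}=\sum_k p_kP_{s_k,\tau}$ for all $\tau$.
\end{lemma}
\begin{proof}
The product defining $r_\sigma(h)$ telescopes to $\mu(h)$; once $\mu$ reaches $0$
along $h$, both sides stay $0$. For the consequence, use the plan
$\mu=\sum_kp_kr_{s_k}$. \qed
\end{proof}

\section{Problem Definition}

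The following definitions are those of~\cite{rci}.

\begin{definition}
An \emph{RCI instance} $\C=(\mathcal{H},\mathcal{S},n,\epsilon,\rho)$ consists of
hard and soft specifications $\mathcal{H}$ and $\mathcal{S}$, a length $n$, and
rationals $\epsilon,\rho\in[0,1]$. Put $I=L(\mathcal{H})\cap\al^n$ and
$A=I\cap L(\mathcal{S})$. A strategy $\sigma$ is \emph{improvising} if for all
adversaries $\tau$ we have:
\begin{description}
\item[Hard constraint:] $P_{\sigma,\tau}(I)=1$;
\item[Soft constraint:] $P_{\sigma,\tau}(A)\ge1-\epsilon$;
\item[Randomness:] $P_{\sigma,\tau}(\pi)\le\rho$ for all $\pi\in I$.
\end{description}
We call $\C$ \emph{realizable} if it has an improvising strategy. An
\emph{improviser} is a probabilistic algorithm with finite expected runtime which
on input $h$ samples from $\sigma(h,\cdot)$, for some fixed improvising strategy
$\sigma$.
\end{definition}

\begin{runningexample}
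We borrow the example of~\cite{rci}. A counter starts at $0$, and each of $n=4$
moves adds $+1$, $-1$ or $0$ to it. A play is in $I$ if the counter never leaves
$[-2,2]$, and is in $A$ if in addition its final value is nonnegative.
\end{runningexample}

\begin{definition}
A \emph{polynomial-time improvisation scheme} for a class of instances is an
algorithm which, given $\C$, returns an improviser if $\C$ is realizable and
$\bot$ otherwise. Its runtime, and the expected runtime of the improviser, must
be bounded by a fixed polynomial in the size of $\C$ (with $n$ in unary and
$\epsilon,\rho$ in binary). \emph{Polynomial-space} schemes are defined likewise.
\end{definition}

\section{Existence of Improvisers}\label{sec:existence}

\subsection{Width and Realizability}

The width of a set is the number of its plays that we can keep possible, however
the adversary behaves.

\begin{definition}[\cite{rci}]
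For $X\subseteq\al^n$, let
$W(X)=\max_\sigma\min_\tau|X\cap\poss_{\sigma,\tau}|$.
\end{definition}

Note that $W(A)\le W(I)$, since $A\subseteq I$. Our goal is the following
theorem.

\begin{theorem}[\cite{rci}]\label{thm:main}
For every RCI instance $\C$, these statements are equivalent:
\begin{enumerate}[(1)]
\item $\C$ is realizable.
\item $\rho\,W(I)\ge1$ and $\rho\,W(A)\ge1-\epsilon$.
\item $\C$ has an improviser.
\end{enumerate}
\end{theorem}

We have multiplied the inequalities of~\cite{rci} by $\rho$, so that they also
make sense for $\rho=0$. As there, the construction attains the least possible
error probability.

\begin{corollary}[\cite{rci}]\label{cor:opt}
Suppose $\rho\,W(I)\ge1$, and put $\eopt=\max(1-\rho\,W(A),0)$. Then $\C$ is
realizable iff $\epsilon\ge\eopt$, and the strategy constructed below produces a
play outside $A$ with probability at most $\eopt$ against every adversary.
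\end{corollary}

\subsection{Improviser Construction: Discussion}

The difficulty addressed in~\cite{rci} is that the adversary may leave more plays
available than the width promises. A walk that chooses each move according to the
current widths then puts probability in the wrong places, and has to be corrected
as the game proceeds.

We instead make a single random choice before the game begins: we select one
strategy from a list of pairwise disjoint pure strategies. A play can arise from
at most one entry in the list, so its probability is at most the weight of that
entry, whatever the adversary does. It is therefore enough to find a list of
$W(I)$ strategies winning $I$, of which $W(A)$ win $A$.

\begin{runningexample}
Consider four pure strategies. The strategy $s_1$ sets the counter to $1$ on both
of our turns, $s_2$ sets it to $-1$ on both, and $s_3$ sets it to $0$ on both.
The strategy $s_4$ first leaves it at $0$, and later sets it to $-1$ if it is
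negative and to $1$ otherwise. These are pairwise disjoint and win $I$, and $s_1$
wins $A$. Mixing them uniformly shows that $W(I)\ge4$ and $W(A)\ge1$. Equality
holds in both, because the adversary who adds $+1$ to a positive counter and $-1$
to any other allows only four plays of $I$, one of them in $A$. For
$\epsilon=\rho=1/2$, our improviser tosses a fair coin between $s_1$ and $s_2$.
\end{runningexample}

One might fear that a poor choice of the first strategies would leave no room for
the later ones. We now show that this never happens.

\subsection{Improviser Construction: Details}

\begin{lemma}[Packing]\label{lem:pack}
Let $X\subseteq\al^n$, and let $s_1,\dots,s_k$ be pure strategies of ours, where
$0\le k<W(X)$. Then some pure strategy wins $X$ and is disjoint from each of
$s_1,\dots,s_k$.
\end{lemma}
\begin{proof}
We need a pure strategy winning $Y=X\setminus([s_1]\cup\dots\cup[s_k])$. If there
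is none, Lemma~\ref{lem:det} gives a pure adversary $t$ with
$[t]\cap Y=\emptyset$. Every play of $X\cap[t]$ then lies in some $[s_i]\cap[t]$,
so $|X\cap[t]|\le k$ by~\eqref{eq:one}. Since $\poss_{\sigma,t}\subseteq[t]$ for
every $\sigma$, we get $W(X)\le k$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\mbox{}
\begin{description}
\item[(1)$\Rightarrow$(2)] Let $\sigma$ be improvising and let $X$ be $I$ or $A$.
For an adversary $\tau$ minimizing $|X\cap\poss_{\sigma,\tau}|$, the randomness
constraint gives
$P_{\sigma,\tau}(X)\le\rho\,|X\cap\poss_{\sigma,\tau}|\le\rho\,W(X)$. The left
side is $1$ for $X=I$, and at least $1-\epsilon$ for $X=A$.

\item[(2)$\Rightarrow$(3)] Apply Lemma~\ref{lem:pack} repeatedly, first with
$X=A$ and then with $X=I$. This gives pairwise disjoint pure strategies
$s_1,\dots,s_{W(I)}$, all winning $I$, of which the first $W(A)$ win $A$. Give
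them weight $\rho$ each, in order, until the total reaches $1$; that is, put
\[
p_k=\min(k\rho,1)-\min((k-1)\rho,1)\in[0,\rho].
\]
The weights sum to $1$ because $\rho\,W(I)\ge1$. Let $\sigma$ be the mixture from
Lemma~\ref{lem:mix}, so that $P_{\sigma,\tau}=\sum_kp_kP_{s_k,\tau}$ for every
$\tau$.

Every $s_k$ wins $I$, so the hard constraint holds. The first $W(A)$ strategies
win $A$, so
\begin{equation}\label{eq:soft}
P_{\sigma,\tau}(A)\ge p_1+\dots+p_{W(A)}=\min(\rho\,W(A),1),
\end{equation}
which is at least $1-\epsilon$. Each play lies in at most one $[s_k]$, so its
probability is at most $\rho$. Thus $\sigma$ is improvising. It is a finite table
of rational distributions, and rejection sampling from this table is an
improviser.

\item[(3)$\Rightarrow$(1)] This holds by definition. \qed
\end{description}
\end{proof}

\begin{proof}[of Corollary~\ref{cor:opt}]
The second inequality in Theorem~\ref{thm:main}(2) says that $\epsilon\ge\eopt$.
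The construction does not depend on $\epsilon$, and the right side
of~\eqref{eq:soft} is $1-\eopt$. \qed
\end{proof}

\section{A Generic Improviser}\label{sec:generic}

The proof of the realizability theorem is now complete. The list it builds may be
exponentially long, however, while the construction in~\cite{rci} also yields
efficient algorithms. To recover these we compute a plan directly, by the same
rule of filling $A$ before $I$.

Let $W(X|h)$ be the width of $X$ when the game starts from the history $h$, so
that $W(X|\lambda)=W(X)$. Here we do need the recursion from~\cite{rci}.

\begin{lemma}\label{lem:rec}
If $h$ is a play, then $W(X|h)$ is $1$ for $h\in X$ and $0$ otherwise. On our
turns $W(X|h)=\sum_uW(X|hu)$, and on the adversary's turns
$W(X|h)=\min_uW(X|hu)$.
\end{lemma}
\begin{proof}
Only the supports of the strategies matter. So it is optimal for us to move
uniformly at random, and for the adversary to use a pure strategy. Hence $W(X|h)$
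is the minimum, over pure $t$, of the number of plays in $X$ that extend $h$ and
follow $t$ from $h$ on. This settles the case of plays. On its own turn, $t$
selects one successor $hu$. On ours, the number is a sum over all $hu$, whose
terms depend on separate parts of $t$ and can be minimized independently. \qed
\end{proof}

As in~\cite{rci}, consider a class of specifications with two operations:
\begin{description}
\item[Intersection:] From $\mathcal{X}$ and $\mathcal{Y}$, build a specification
of $L(\mathcal{X})\cap L(\mathcal{Y})$ in the class.
\item[Width Measurement:] From $\mathcal{X}$, $n$ in unary, and $h$, compute
$W(L(\mathcal{X})\cap\al^n\,|\,h)$.
\end{description}

\begin{theorem}[\cite{rci}]\label{thm:scheme}
If both operations take polynomial time (resp.\ space, counting the output), then
the instances with both specifications in the class have a polynomial-time
(resp.\ polynomial-space) improvisation scheme.
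\end{theorem}
\begin{proof}
After one intersection we can compute $W(I|\cdot)$ and $W(A|\cdot)$. We return
$\bot$ if condition (2) of Theorem~\ref{thm:main} fails. Otherwise we define a
plan $\mu$, starting from $\mu(\lambda)=1$ and maintaining
\begin{equation}\label{eq:inv}
\mu(h)\le\rho\,W(I|h).
\end{equation}
On the adversary's turn, put $\mu(hu)=\mu(h)$. On our turn, hand out the amount
$\mu(h)$ to the successors $hu$ in alphabetical order, in two passes, stopping
when it runs out. The first pass fills each $hu$ up to $\rho\,W(A|hu)$, and the
second up to $\rho\,W(I|hu)$. By Lemma~\ref{lem:rec}, the whole amount is handed
out, and both kinds of turn preserve~\eqref{eq:inv}.

Let $\sigma$ be the strategy given by Lemma~\ref{lem:mix}, so that
$P_{\sigma,\tau}(\pi)=\mu(\pi)q_\tau(\pi)\le\mu(\pi)$. By~\eqref{eq:inv} this is
$0$ outside $I$ and at most $\rho$ inside, which gives the hard and randomness
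constraints.

For the soft constraint, put $g(h)=\min(\mu(h),\rho\,W(A|h))$. On our turn,
$g(hu)$ is the amount that $hu$ receives in the first pass, so
$\sum_ug(hu)=g(h)$. On the adversary's turn, $g(hu)\ge g(h)$ for all $u$. Hence
$\sum_{|h|=i}g(h)q_\tau(h)$ is nondecreasing in $i$. On plays, $g$ is at most
$\mu$ and vanishes outside $A$, so
\[
P_{\sigma,\tau}(A)\ge\sum_{|\pi|=n}g(\pi)q_\tau(\pi)\ge g(\lambda)
=1-\eopt\ge1-\epsilon .
\]

On input $h$, the improviser computes $\mu$ along $h$ and at its successors,
using $O(n|\al|)$ width measurements. Widths are at most $|\al|^n$, and every
value of $\mu$ is a multiple of $1/d$ in $[0,1]$, where $d$ is the denominator of
$\rho$. So the arithmetic takes polynomial time, and rejection sampling from
$\sigma(h,\cdot)$ takes polynomial space and polynomial expected time. \qed
\end{proof}

The concrete schemes of~\cite{rci} now follow as they do there. For deterministic
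finite automata, intersection is the product construction, and $W(X|h)$ depends
only on $|h|$ and the state reached. Lemma~\ref{lem:rec} is then a
polynomial-time dynamic program. For specifications whose membership problem is
in polynomial space, we intersect by running both membership tests, and evaluate
the recursion depth-first in polynomial space.

\section{Conclusion}\label{sec:conclusion}

We have shown that the realizability theorem for reactive control improvisation
follows from one property of finite games: disjoint winning strategies can be
chosen greedily until their number equals the width. Such strategies then take
the place of words in the non-reactive argument.

The proof is not tied to having one soft constraint. Given a chain
$A_1\subseteq\dots\subseteq A_m\subseteq I$ with tolerances $\epsilon_j$, we can
apply Lemma~\ref{lem:pack} to each set in turn. The proof of
Theorem~\ref{thm:main} then shows that all the constraints can be met together
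iff $\rho\,W(I)\ge1$ and $\rho\,W(A_j)\ge1-\epsilon_j$ for every $j$. It does not
cover soft constraints that are not nested. Nor does it cover concurrent moves or
partial information, where Lemma~\ref{lem:det} can fail. It would be interesting
to know what should replace width in those settings.

\begin{thebibliography}{99}

\bibitem{bbt} Bein, W.W., Brucker, P., Tamir, A.: Minimum cost flow algorithms
for series-parallel networks. Discrete Applied Mathematics 10, 117--124 (1985)

\bibitem{thesis} Fremont, D.J.: Algorithmic Improvisation. Ph.D. thesis,
University of California, Berkeley, Tech. Rep. UCB/EECS-2019-133 (2019)

\bibitem{ci} Fremont, D.J., Donz\'e, A., Seshia, S.A.: Control improvisation.
arXiv:1704.06319 (2017)

\bibitem{fsttcs} Fremont, D.J., Donz\'e, A., Seshia, S.A., Wessel, D.: Control
improvisation. In: FSTTCS (2015). arXiv:1411.0698

\bibitem{rci} Fremont, D.J., Seshia, S.A.: Reactive control improvisation. In:
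CAV (2018). arXiv:1804.05037

\bibitem{lqci} Gittis, A., Vin, E., Fremont, D.J.: Randomized synthesis for
diversity and cost constraints with control improvisation. In: CAV (2022).
arXiv:2206.02775

\bibitem{gurvich} Gurvich, V.A.: On repetition-free Boolean functions. Uspekhi
Matematicheskikh Nauk 32(1), 183--184 (1977)

\bibitem{hoffman} Hoffman, A.J.: On greedy algorithms for series parallel graphs.
Mathematical Programming 40, 197--204 (1988)

\bibitem{klnsw} Karchmer, M., Linial, N., Newman, I., Saks, M., Wigderson, A.:
Combinatorial characterization of read-once formulae. Discrete Mathematics 114,
275--282 (1993)

\bibitem{kuhn} Kuhn, H.W.: Extensive games and the problem of information. In:
Contributions to the Theory of Games II, pp. 193--216. Princeton University Press
(1953)

\bibitem{pijls} Pijls, W., de Bruin, A.: Game tree algorithms and solution trees.
Theoretical Computer Science 252, 197--215 (2001)

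\bibitem{stengel} von Stengel, B.: Efficient computation of behavior strategies.
Games and Economic Behavior 14, 220--246 (1996)

\bibitem{erci} Vazquez-Chanlatte, M., Junges, S., Fremont, D.J., Seshia, S.A.:
Entropy-guided control improvisation. In: Robotics: Science and Systems (2021).
arXiv:2103.05672

\bibitem{zermelo} Zermelo, E.: \"Uber eine Anwendung der Mengenlehre auf die
Theorie des Schachspiels. In: Proc. Fifth International Congress of
Mathematicians, vol.~2, pp. 501--504 (1913)

\end{thebibliography}

\end{document}
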